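\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Coverage and Size of Credible Ellipsoids under Variable Selection:\\ The Critical Dimensions Three and Seven}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when an immersion posterior can select variables without loss of coverage or increase in volume. Such a posterior is obtained by passing conjugate posterior draws through a sparsity-inducing map. For the LASSO map, Pal and Ghosal found that the credibility level must be raised to reach an intended coverage. We allow an arbitrary map in the normal linear model with known variance, a flat prior and any design of full column rank $p$. The credible set is a ball in the prediction norm centered at the image of the least squares estimator. We require that it never have larger volume than the least squares ellipsoid, and that its coverage be at least its credibility at every parameter value. We also require that the expected posterior probability of the true model be bounded away from zero over all vectors with at most $s$ non-zero coefficients. A map with these properties exists if and only if $p-s\ge3$. If its displacement must be bounded, and slowly varying far from the $s$-sparse vectors, then it exists if and only if $p-s\ge7$. The second threshold comes from a third-order analog of Stein's differential inequality. Our constructions use small tuning constants and strictly improve both coverage and volume at every sample size.
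\end{abstract}

\section{Introduction}

A regression analysis with many candidate predictors is usually expected to deliver a smaller model, together with a region that contains the coefficient vector with a stated probability. Penalized methods such as the LASSO (Tibshirani, 1996) supply the first but make the second more expensive. P\"otscher (2009) showed that confidence sets based on selection-consistent estimators are necessarily large. Even under the milder tuning studied by Knight and Fu (2000), regions of fixed size centered at the LASSO must be larger than the least squares regions. This was shown by P\"otscher and Schneider (2010) for intervals under orthogonal designs, and by Ewald and Schneider (2018) for ellipsoids under general designs.

Shrinkage does not always have this effect. The usual confidence sphere for a normal mean cannot be improved in dimensions one and two (Joshi, 1969), but recentering improves it in every higher dimension (Brown, 1966; Joshi, 1967; Hwang and Casella, 1984). Spheres with data-dependent radii, including bootstrap radii, were studied by Casella and Hwang (1983), Beran (1995) and Samworth (2005); see Casella and Hwang (2012) for a survey. In point estimation, George (1986) obtained minimax estimators that shrink toward several subspaces at once, and Zhou and Hwang (2005) obtained minimax estimators that set individual coordinates to zero.

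On the Bayesian side, a structural restriction can be imposed by applying a map to draws from an unrestricted posterior (Lin and Dunson, 2014; Chakraborty and Ghosal, 2021). Wang and Ghosal (2023) call the induced distribution an immersion posterior. Pal and Ghosal (2024a), whose work is our starting point, used the LASSO as the map in fixed-dimensional regression. They bounded the limiting coverage of credible balls centered at the LASSO estimator, and evaluated it for the coefficient of a predictor that is asymptotically uncorrelated with the others. If that coefficient is non-zero, every positive limiting penalty gives coverage below the credibility, so they raise the credibility level. They left the study of other sparsity-inducing maps open. Their later work on high-dimensional models obtains asymptotic coverage after recentering or debiasing (Pal and Ghosal, 2024b, to appear).

We ask whether a better map can remove the cost altogether. Call a map \emph{cost-free} if its credible ellipsoid in the prediction norm never has larger volume than the least squares ellipsoid, and has coverage at least its credibility at every parameter value. Call it \emph{$s$-selective} if the expected posterior probability of the true model is bounded away from zero over the $s$-sparse vectors. The results on confidence spheres cited above do not settle whether such maps exist, because here a single map determines both the center and the radius. Indeed, we show that the positive-part James--Stein map gives undercoverage in every dimension.

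With normal errors, known variance and a flat prior, we obtain the following answer for every full-rank design and every credibility level.
\begin{itemize}
\item A cost-free $s$-selective map exists if and only if $p-s\ge3$.
\item Call a map \emph{regular} if its displacement is bounded, and varies slowly relative to its own size far from the $s$-sparse vectors. A regular cost-free $s$-selective map exists if and only if $p-s\ge7$.
\end{itemize}
The thresholds thus concern the number of irrelevant predictors. In the case $s=0$, the identity is essentially the only regular cost-free map when $p\le6$, while for $p\ge7$ a regular map improves on it strictly. Our regular construction also works asymptotically under the assumptions of Pal and Ghosal (2024a), which allow unknown variance and non-normal errors.

The number seven has a simple origin. A map with displacement $g$ reduces the variance of the center through $\dv g$, and adds a squared bias $\|g\|^2$. Comparing these terms gives the first-order inequality of Stein (1981), with critical dimension three. A second-order inequality gives the critical dimension five in the estimation of loss (Johnstone, 1988). In an immersion posterior, the credible radius contracts by the whole reduction in variance. Only the Laplacian of $\dv g$ is then left to offset the bias, and the inequality is of third order. We know of no earlier appearance of this threshold for credible or confidence sets.

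Section~\ref{sec:setup} describes the model and the credible sets. Section~\ref{sec:main} states a coverage expansion, the lower bounds and the matching constructions. Section~\ref{sec:conc} discusses limitations, and the appendix contains the proofs.

\section{Setup and Methodology}\label{sec:setup}

Let
\begin{equation}\label{model}
Y=X\theta+\varepsilon,\qquad \varepsilon\sim \mathrm N_n(0,\sigma^2I_n),
\end{equation}
where $X$ is a deterministic $n\times p$ matrix of rank $p$. Write $C_n=n^{-1}X^\T X$, and let $\nu_n$ be its smallest eigenvalue. The true coefficient vector is $\theta^0$, and $\mathbb E_0$ is the corresponding expectation. Except in Corollary~\ref{cor:asymp}, $\sigma$ is known and the prior is flat. The unrestricted posterior $\Pi(\cdot|Y)$ is then $\mathrm N_p(\hat\theta,\sigma^2(X^\T X)^{-1})$, where $\hat\theta$ is the least squares estimator.

An immersion map is a Borel map $\iota:\R^p\to\R^p$. It may depend on the design, on $\sigma$ and on the credibility level, but not on $Y$. The immersion posterior is the posterior law of $\theta^*=\iota(\theta)$. Pal and Ghosal (2024a) use the LASSO map
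\begin{equation}\label{lasso}
\theta\mapsto\argmin_u\{n^{-1}\|X\theta-Xu\|^2+\lambda\sigma n^{-1/2}\|u\|_1\}.
\end{equation}

Fix $0<\alpha<1$, let $c^2$ be the $(1-\alpha)$-quantile of $\chi^2_p$, and put $A=(X^\T X)^{1/2}/(c\sigma)$. The credible ellipsoid is
\begin{equation}\label{ellipsoid}
\{\theta:\|A(\theta-\iota(\hat\theta))\|\le r\},
\end{equation}
where $r$ is the smallest radius for which this set has immersion-posterior probability at least $1-\alpha$. For the LASSO map, this is the credible ball of Pal and Ghosal in the prediction norm. For the identity map, $r=1$ and \eqref{ellipsoid} is the least squares confidence ellipsoid. In general, the ratio of the two volumes is $r^p$.

We work in the coordinates $x=A\hat\theta$ and $\mu=A\theta^0$. The map becomes $T(x)=A\iota(A^{-1}x)$, and its \emph{displacement} is $g(x)=T(x)-x$. Let $Z\sim\mathrm N_p(0,c^{-2}I_p)$. The radius and the coverage are
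\begin{align}
r(x)&=\min\{\rho:\P(\|Z+g(x+Z)-g(x)\|\le\rho)\ge1-\alpha\},\label{radius}\\
\Gamma(\mu)&=\P\big(\|Z+g(\mu+Z)\|\le r(\mu+Z)\big).\label{cover}
\end{align}
Let $F$ be the distribution function of $\|Z\|$, so that $F(1)=1-\alpha$, and put $f=F'(1)$.

Fix $0\le s\le p-1$ and put $k=p-s$. The letter $S$ ranges over the subsets of $\{1,\dots,p\}$ of size $s$. Let $V_S=\{A\theta:\supp\theta\subset S\}$, and let $Q_S$ be the orthogonal projection onto the $k$-dimensional space $V_S^\perp$. The distance from $x$ to the $s$-sparse vectors is
\[
d(x)=\min_S\|Q_Sx\|.
\]
We write $B(x,R)$ for a closed Euclidean ball, and use the operator norm for matrices. With $\omega$ uniform on the unit sphere of $\R^p$, define
\[
M\phi(x)=\E\,\phi(x+\omega),\qquad \cD g(x)=\E\,\omega^\T g(x+\omega)
\]
for a function $\phi$ and a vector field $g$.

\section{Main Results}\label{sec:main}

We first make the three properties precise.

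\begin{definition}[Cost]
A map is \emph{cost-free} if $r(x)\le1$ for all $x$ and $\Gamma(\mu)\ge1-\alpha$ for all $\mu$. It is \emph{strictly cost-free} if both inequalities are strict everywhere.
\end{definition}

\begin{definition}[Selection]
A map is \emph{$s$-selective} if
\[
\inf\big\{\mathbb E_0\Pi(\supp\theta^*=\supp\theta^0|Y):|\supp\theta^0|\le s\big\}>0.
\]
\end{definition}

\begin{definition}[Regularity]
A map is \emph{$s$-regular} if $g$ is bounded and, for every $\eta>0$, there is a $D$ such that $g$ is continuously differentiable on $\{d>D\}$ and satisfies $\|\nabla g\|\le\eta\|g\|$ there.
\end{definition}

Coverage is required at all parameter values, sparse or not. Selectivity is a uniform counterpart of the property proved for the LASSO map in Lemma~3 of Pal and Ghosal (2024a).

Regularity allows any bounded behavior near the vectors to be selected. For example, the map that projects $x$ onto the nearest $V_S$ when $d(x)$ is below a cutoff, and otherwise leaves it unchanged, is $s$-regular. The positive-part James--Stein map and group soft-thresholding of $x$ are $0$-regular. The LASSO map is $(p-1)$-regular. It is not $s$-regular for smaller $s$, since it thresholds coordinates arbitrarily far from the $s$-sparse vectors.

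The first result describes the coverage of a regular map far from the sparse vectors.

\begin{theorem}\label{thm:exp}
Suppose that the map is $s$-regular and $g(x)\to0$ as $d(x)\to\infty$. Then, as $d(\mu)\to\infty$,
\begin{align*}
r(\mu)&=1+\cD g(\mu)+o(\|g(\mu)\|^2),\\
\Gamma(\mu)&=1-\alpha+f\Big\{Mr(\mu)-r(\mu)-\frac{c^2}{2p}\|g(\mu)\|^2\Big\}+o(\|g(\mu)\|^2).
\end{align*}
\end{theorem}

Replacing the spherical averages by their leading Taylor terms suggests that a cost-free map should satisfy
\begin{equation}\label{third}
\dv g\le0,\qquad \Delta\dv g\ge pc^2\|g\|^2.
\end{equation}
This is the third-order inequality mentioned in the introduction. It serves only as a guide, and the lower bound below assumes no higher derivatives.

\begin{theorem}\label{thm:lower}
Let the map be cost-free. Suppose that either {\rm(i)} $p-s\le2$, or {\rm(ii)} $p-s\le6$ and the map is $s$-regular. Then, for every $S$ of size $s$,
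\[
\inf\big\{\mathbb E_0\Pi(\supp\theta^*\subset S|Y):\supp\theta^0=S\big\}=0.
\]
If $s=0$, the map equals the identity almost everywhere.
\end{theorem}

\begin{remark}\label{rem:recal}
Recalibration does not avoid this bound. The theorem remains true if the radius is computed at any other fixed credibility level $1-\gamma\in(0,1)$, with the requirements $r\le1$ and $\Gamma\ge1-\alpha$ unchanged. Case (i) with $s=0$ is essentially the admissibility theorem of Joshi (1969).
\end{remark}

To attain the bounds, we first move a draw by a smooth field $g_0$, and then apply the LASSO if the draw is near the sparse vectors. Let $\Lambda_\lambda$ be the map \eqref{lasso} in the $x$-coordinates, so that $\Lambda_0$ is the identity. For any fixed $D\ge1$, define
\begin{equation}\label{map}
T(x)=\Lambda_{\lambda(x)}\big(x+g_0(x)\big),\qquad \lambda(x)=\lambda_0\,\mathbf 1\{d(x)\le D\}.
\end{equation}
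Our regular choice of $g_0$ shrinks toward all submodels at once, in the spirit of George (1986):
\begin{equation}\label{g0}
g_0(x)=-\epsilon\sum_S\frac{Q_Sx}{(1+\|Q_Sx\|^2)^2}.
\end{equation}

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[\rm(i)] Let $p-s\ge7$, and let $g_0$ be given by \eqref{g0}, with $\epsilon>0$ small enough depending only on $p$ and $\alpha$. There is a $\kappa>0$, not depending on $n$ or the design, such that the map \eqref{map} is strictly cost-free, $s$-selective and $s$-regular whenever $0<\lambda_0\le\kappa\sqrt{\nu_n}$.
\item[\rm(ii)] Let $p-s\ge3$. There is a smooth field $g_0$ for which the same conclusions hold, except for regularity.
\end{enumerate}
\end{theorem}

The field in (ii) adds a small divergence-free oscillation to a shrinkage of James--Stein type. The oscillation enters the error of the center once. It enters the credible radius twice, through the draw and through the center. The resulting surplus of coverage pays for the bias.

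\begin{corollary}\label{cor:iff}
For every full-rank design and every $0<\alpha<1$, a cost-free $s$-selective map exists if and only if $p-s\ge3$. An $s$-regular one exists if and only if $p-s\ge7$.
\end{corollary}

The regular construction carries over to the asymptotic setting of Pal and Ghosal (2024a). It needs neither uncorrelated predictors nor recalibration, and the true parameter may vary with $n$.

\begin{corollary}\label{cor:asymp}
Let $p$ be fixed and $p-s\ge7$. Suppose that $C_n$ has a positive definite limit and that the rows of $X$ satisfy $\max_i\|X_i\|^2/n\to0$. Let the errors be i.i.d.\ from a fixed law with mean zero and variance $\sigma_0^2\in(0,\infty)$. Use the prior $\theta|\sigma\sim\mathrm N_p(0,\sigma^2a_n^{-1}I_p)$, where $a_n/\sqrt n\to0$, and a fixed gamma prior for $\sigma^{-2}$. Use the map \eqref{map}--\eqref{g0} with $\sigma$ replaced by the least squares residual standard deviation $\hat\sigma$, with $\epsilon$ as in Theorem~\ref{thm:upper}, and with a sufficiently small fixed $\lambda_0>0$.

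Along every bounded sequence of true parameters, the lower limit of the coverage is at least $1-\alpha$, and $r\le1+o_P(1)$. If these parameters are $s$-sparse, the lower limit exceeds $1-\alpha$, we have $r<1$ with probability tending to one, and the expected posterior probability of the true model has a positive lower limit.
\end{corollary}

\subsection{Special Case: Shrinkage toward the Null Model}

When $s=0$, the expansion can be evaluated for shrinkage by a power of $\|x\|$.

\begin{corollary}\label{cor:power}
Let $g$ be bounded, with $g(x)=-ax/\|x\|^q$ for large $\|x\|$, where $a>0$ and $q>1$. As $R=\|\mu\|\to\infty$,
\[
\Gamma(\mu)=1-\alpha+\frac{f}{2p^2}\Big\{\frac{aq(p-q)(p-q-2)}{R^{q+2}}-\frac{pc^2a^2}{R^{2q-2}}\Big\}+o(R^{-q-2}+R^{2-2q}).
\]
\end{corollary}

Every exponent $1<q<4$, including the James--Stein exponent $q=2$, therefore gives undercoverage in every dimension. The exponent $q=4$, which corresponds to \eqref{g0}, is the smallest that can work. It requires $a\le4(p-4)(p-6)/(pc^2)$.

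The constants in Theorem~\ref{thm:upper} depend on $p$. For $s=0$ this dependence can be removed, and the gain in volume becomes exponential.

\begin{theorem}\label{thm:dim}
Let $s=0$. There are $\epsilon,\kappa>0$, depending only on $\alpha$ and $D$, with the following property. For every $p\ge7$, every full-rank design and every $0<\lambda_0\le\kappa\sqrt{\nu_n}$, the map \eqref{map}--\eqref{g0} is strictly cost-free, and $r(x)^p\le e^{-\kappa p}$ whenever $\|x\|\le D$.
\end{theorem}

If $D=2$ and $\|X\theta^0\|^2\le p\sigma^2$, the event $\|x\|\le D$ has probability tending to one as $p\to\infty$.

\section{Conclusion}\label{sec:conc}

In the normal model with known variance, the cost of selection for a joint credible ellipsoid can be removed by changing the map exactly when at least three predictors are irrelevant. With a regular map, seven are needed.

The constructions establish these thresholds but are not tuned for practice. The constants $\epsilon$ and $\lambda_0$ are small and have not been evaluated. The guaranteed probability of the true model is correspondingly small, and \eqref{g0} has $\binom ps$ terms. Our results also concern only the prediction norm. Open questions include the largest selection probability of a cost-free map, the thresholds for other norms, and the threshold for maps that are irregular only near the coordinate hyperplanes.

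\appendix
\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The letters $K$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $p$ and $\alpha$. The radius and coverage of a displacement $g_i$ are written $r_i$ and $\Gamma_i$.

For a smooth field $g$, the divergence theorem and Green's formula give
\begin{equation}\label{avg}
\begin{split}
\cD g(x)&=p^{-1}\times\text{the average of $\dv g$ over }B(x,1),\\
(M-I)\cD g(x)&=(2p^2)^{-1}\times\text{a weighted average of $\Delta\dv g$ over }B(x,2),
\end{split}
\end{equation}
with non-negative weights. Let $q_j$ be the $\chi_j^2$ density, equal to zero on the negative axis. The Poisson mixture formula for the non-central distribution gives, uniformly in $t$,
\begin{equation}\label{noncentral}
\P(\chi_j^2(\vartheta)\le t)=\P(\chi_j^2\le t)-\vartheta q_{j+2}(t)+O(\vartheta^2).
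\end{equation}
Since $q_{p+2}(c^2)=f/(2p)$, it follows that
\begin{equation}\label{shift}
\P(\|Z+a\|\le1)=1-\alpha-\frac{c^2f}{2p}\|a\|^2+O(\|a\|^4).
\end{equation}
We also use the fact that $\P(\|Z+a\|\le\rho)$ is strictly decreasing in $\|a\|$ for $\rho>0$.

\begin{lemma}\label{lem:local}
Let $\|g_1\|,\|g_2\|\le b$ everywhere. Then $r_i\le1+2b$. If $\|g_1-g_2\|\le\zeta$ on $B(x,1+4b)$, then $|r_1(x)-r_2(x)|\le2\zeta$. If $g_1=g_2$ on $B(\mu,2+7b)$, then $\Gamma_1(\mu)=\Gamma_2(\mu)$.
\end{lemma}

\begin{proof}
The event in \eqref{radius} with $\rho=1+2b$ contains $\{\|Z\|\le1\}$, which proves the first claim. The event for $g_1$ with $\rho=r_1(x)$ forces $\|Z\|\le1+4b$. It is therefore contained in the event for $g_2$ with $\rho=r_1(x)+2\zeta$, and the second claim follows by symmetry. Finally, the event in \eqref{cover} forces $\|Z\|\le1+3b$. Apply the second claim with $\zeta=0$ at each point of $B(\mu,1+3b)$.
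\end{proof}

\begin{lemma}\label{lem:star}
For $i=1,2$, let $a_i:B(0,2)\to\R^p$ and $\rho_i:B(0,2)\to\R$. Suppose that $a_i$ and $\rho_i-1$ are bounded by $\delta$ and are $\delta$-Lipschitz, where $\delta$ is below a small absolute constant. Then
\[
E_i:=\{z\in B(0,2):\|z+a_i(z)\|\le\rho_i(z)\}=\{t\omega:\|\omega\|=1,\ 0\le t\le t_i(\omega)\},
\]
where $|t_i-1|\le2\delta$ and $t_i$ is $O(\delta)$-Lipschitz on the sphere. The defining inequality is an equality only at $t=t_i(\omega)$. If $\|a_1-a_2\|+|\rho_1-\rho_2|\le\zeta$, then
\begin{equation}\label{tdiff}
t_1-t_2=(\rho_1-\rho_2)(t_1\omega)-\omega^\T(a_1-a_2)(t_1\omega)+O(\delta\zeta).
\end{equation}
All constants so far are absolute. Moreover,
\begin{equation}\label{pdiff}
\P(Z\in E_1)-\P(Z\in E_2)=f\,\E(t_1-t_2)+O(\delta\zeta).
\end{equation}
\end{lemma}

\begin{proof}
Put $\phi_i(z)=\|z+a_i(z)\|-\|z\|-\rho_i(z)+1$. Then $|\phi_i|\le2\delta$ and $E_i=\{\|z\|+\phi_i(z)\le1\}$. For $1/2\le\|z\|\le2$ and $\|a\|\le\delta$, the function $\|z+a\|-\|z\|$ has gradient $O(\delta)$ in $z$ and gradient $z/\|z\|+O(\delta)$ in $a$. Hence $\phi_i$ is $O(\delta)$-Lipschitz along curves in this shell, and at $z=t\omega$ in the shell,
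\[
\phi_2-\phi_1=\rho_1-\rho_2-\omega^\T(a_1-a_2)+O(\delta\zeta).
\]
Thus $t+\phi_i(t\omega)$ is strictly increasing on $[1/2,2]$, and $t_i$ is the unique solution of $t=1-\phi_i(t\omega)$. This gives the stated properties of $t_i$. It also gives $t_1-t_2=(\phi_2-\phi_1)(t_1\omega)+O(\delta|t_1-t_2|)$, which implies \eqref{tdiff}. Finally, $\P(Z\in E_i)=\E F(t_i(\omega))$, and $F'=f+O(\delta)$ between $t_1$ and $t_2$.
\end{proof}

Let $|g|_\mu$ denote the larger of the supremum norm and the Lipschitz constant of $g$ on $B(\mu,4)$.

\begin{lemma}\label{lem:comp}
There is a $\delta_0\in(0,1/20]$, depending only on $p$ and $\alpha$, with the following property. Suppose that $\|g_i\|\le1/10$ everywhere and $|g_i|_\mu\le\delta\le\delta_0$ for $i=1,2$. Let $e=g_1-g_2$ satisfy $|e|_\mu\le\eta$. Then
\begin{enumerate}
\item[\rm(a)] $r_1-r_2=\cD e+O(\delta\eta)$ on $B(\mu,2)$;
\item[\rm(b)] $\Gamma_1(\mu)-\Gamma_2(\mu)=f(M-I)\cD e(\mu)+O(\delta\eta)$;
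\item[\rm(c)] for $0\le\zeta\le\delta_0$, replacing $r_1$ by $r_1-\zeta$ lowers the coverage at $\mu$ by at most $K\zeta$, and at $x=\mu$ the credibilities of the radii $r_1(x)\pm\zeta$ differ from $1-\alpha$ by at least $\kappa\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the global bound on $g_i$, all events below force $Z\in B(0,2)$. For $x\in B(\mu,2)$, put $a_i(z)=g_i(x+z)-g_i(x)$. On $B(0,2)$ we have $\|a_i\|\le2\delta$, and moving $x$ to $x'\in B(\mu,2)$ changes $a_i$ by at most $2\delta\|x-x'\|$. Comparing events as in Lemma~\ref{lem:local} gives
\begin{equation}\label{rlip}
|r_i-1|\le2\delta\quad\text{and}\quad r_i\text{ is $2\delta$-Lipschitz on }B(\mu,2).
\end{equation}

Apply Lemma~\ref{lem:star}, with $2\delta$ in place of $\delta$, to these $a_i$ and the constants $\rho_i=r_i(x)$. The set on which equality holds is null, so both $E_i$ have probability exactly $1-\alpha$. Since $\E\omega=0$ and $e(x+t_1\omega)=e(x+\omega)+O(\delta\eta)$, we obtain
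\[
0=f\{r_1(x)-r_2(x)-\cD e(x)\}+O\big(\delta\eta+\delta|r_1(x)-r_2(x)|\big).
\]
For small $\delta_0$ this gives $|r_1(x)-r_2(x)|=O(\eta)$, and then (a).

For (b), apply Lemma~\ref{lem:star} to $a_i(z)=g_i(\mu+z)$ and $\rho_i(z)=r_i(\mu+z)$, with $\zeta=O(\eta)$. This is allowed by \eqref{rlip}. The function $\cD e$ is $\eta$-Lipschitz on $B(\mu,3)$, so (a) gives $(\rho_1-\rho_2)(t_1\omega)=\cD e(\mu+\omega)+O(\delta\eta)$. Therefore
\[
t_1-t_2=\cD e(\mu+\omega)-\omega^\T e(\mu+\omega)+O(\delta\eta),
\]
and \eqref{pdiff} proves (b).

For (c), use Lemma~\ref{lem:star} with $a_1=a_2$ and $\rho_1-\rho_2=\pm\zeta$. For either the credible event or the coverage event, the probability changes by $\pm\zeta(f+O(\delta_0))$.
\end{proof}

\begin{lemma}\label{lem:lasso}
Let $g_0$ be bounded by $\delta_0$ and $\delta_0$-Lipschitz on $\R^p$. Suppose that, for a positive decreasing function $\varphi$,
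\begin{equation}\label{margin}
r_0\le1-\varphi(d),\qquad \Gamma_0\ge1-\alpha+\varphi(d).
\end{equation}
Then the map \eqref{map} is strictly cost-free and $s$-selective for $0<\lambda_0\le\kappa\sqrt{\nu_n}$, where $\kappa$ depends only on $p$, $\alpha$ and $\varphi(D+3)$.
\end{lemma}

\begin{proof}
By the Karush--Kuhn--Tucker conditions, $\Lambda_\lambda(x)=C_n^{1/2}b$ if and only if
\begin{equation}\label{kkt}
x=C_n^{1/2}b+\frac{\lambda}{2c}C_n^{-1/2}v
\end{equation}
for some $v\in[-1,1]^p$ with $v_j=\sign b_j$ whenever $b_j\ne0$. Hence the displacement $g$ of \eqref{map} satisfies
\begin{equation}\label{zeta}
\|g-g_0\|\le\zeta\,\mathbf 1\{d\le D\},\qquad \zeta=\frac{\lambda_0\sqrt p}{2c\sqrt{\nu_n}}.
\end{equation}
Take $\zeta\le\delta_0/3$. By Lemma~\ref{lem:local}, $r=r_0$ and $\Gamma=\Gamma_0$ on $\{d>D+3\}$, and $|r-r_0|\le2\zeta$ everywhere. The coverage event for $g$ contains the one for $g_0$ with radius $r_0-3\zeta$. Thus $\Gamma\ge\Gamma_0-K\zeta$ by Lemma~\ref{lem:comp}(c). The map is strictly cost-free once $\zeta$ is a sufficiently small multiple of $\varphi(D+3)$.

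Now let $\mu=C_n^{1/2}b^0$, where $b^0$ has support $S_0$ with $|S_0|\le s$. Fix $\tau\in(0,1]$ with $\tau\sqrt p\,\|C_n^{1/2}\|\le1/2$. For $t\in(0,\tau)^p$, set
\[
v_j=\sign b_j^0,\quad b_j=b_j^0+t_jv_j\quad(j\in S_0);\qquad v_j=t_j,\quad b_j=0\quad(j\notin S_0).
\]
The points \eqref{kkt} with $\lambda=\lambda_0$ form a parallelepiped $\mathcal P\subset B(\mu,1/2+\zeta)$, on which the LASSO selects exactly $S_0$. Its edges are multiples of the columns of $C_n^{1/2}$ indexed by $S_0$ and of the columns of $C_n^{-1/2}$ indexed by the complement. These two groups of columns are orthogonal to each other. So $\mathcal P$ has positive volume, which depends on $b^0$ only through $S_0$.

The map $x\mapsto x+g_0(x)$ is a $2$-Lipschitz bijection of $\R^p$. The preimage of $\mathcal P$ therefore has volume at least $2^{-p}\mathrm{vol}(\mathcal P)$. It lies in $B(\mu,1)\subset\{d\le D\}$, so $T$ selects $S_0$ on it. Averaged over the data, an unrestricted posterior draw has the law of $\mu+\sqrt2Z$, whose density is bounded below on $B(\mu,1)$. There are finitely many sets $S_0$, so the map is $s$-selective.
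\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
By Lemma~\ref{lem:local}, replacing $g$ by $g\mathbf 1\{d>D\}$ changes neither $r$ on $B(\mu,2)$ nor $\Gamma(\mu)$ once $d(\mu)$ is large. We may thus assume that $\|g\|\le1/10$ everywhere. Regularity and Gronwall's inequality give
\[
|g|_\mu\le2\|g(\mu)\|,\qquad |g-g(\mu)|_\mu=o(\|g(\mu)\|)
\]
as $d(\mu)\to\infty$. Apply Lemma~\ref{lem:comp} with $g_1=g$ and the constant field $g_2=g(\mu)$. Here $r_2=1$, $\cD e=\cD g$ and $\delta\eta=o(\|g(\mu)\|^2)$. Part (a) gives $r=1+\cD g+o(\|g(\mu)\|^2)$ uniformly on $B(\mu,2)$. Substitute this in part (b), and evaluate $\Gamma_2(\mu)$ by \eqref{shift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Step 1 below is an averaging argument in the manner of Blyth (1951). Step 2 adapts the test function method for differential inequalities; see Mitidieri and Pohozaev (2001).

Fix $S$ and put $V=V_S$. Write $x=(v,y)$ with $v\in V$ and $y\in V^\perp\cong\R^k$, and let the subscript $\perp$ denote the component in $V^\perp$. Put $u=1-r$ and $\bar g=\min(\|g\|,1)$. Both take values in $[0,1]$.

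For bounded $\phi$, let $\langle\phi\rangle_N(y)$ be the average of $\phi(v,y)$ over $\{v\in V:\|v\|\le N\}$. When $s=0$, this is $\phi(y)$. Translating $\phi$ by a fixed vector of $V$ changes this average by $o(1)$ as $N\to\infty$, uniformly in $y$. Choose a sequence $N\to\infty$ along which
\[
\langle u\rangle_N\to U,\qquad \langle\bar g^2\rangle_N\to G
\]
in the weak-$*$ topology of $L^\infty(\R^k)$. We show that $G=0$ almost everywhere. Suppose otherwise, and put
\[
I(R)=\int_{\|y\|\le R}(U+G)\,dy\le KR^k.
\]
For $R\ge1$, let $\psi:\R^k\to[0,1]$ be smooth, equal to one for $\|y\|\le R$ and to zero for $\|y\|\ge2R$, with first derivatives $O(R^{-1})$ and second derivatives $O(R^{-2})$.

\emph{Step 1: an inequality for every cost-free map.} Define
\[
\Xi(x,z)=\mathbf 1\{\|z+g(x)\|\le r(x)\}-\mathbf 1\{\|z\|\le1\},
\]
and define $\Xi_1\ge\Xi$ by replacing $r(x)$ with one. For fixed $x$, the probability $\P(\|Z+g(x)\|\le r(x))$ is at most $F(r(x))$, and also at most $\P(\|Z+g(x)\|\le1)$. Together with \eqref{shift}, this gives the first two of the bounds
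\begin{equation}\label{xi}
\E\,\Xi(x,Z)\le-\kappa(u+\bar g^2)(x),\qquad \E\,\Xi_1(x,Z)\le0,\qquad \E\big[\|Z\|\,|\Xi_1(x,Z)|\big]\le K\bar g(x).
\end{equation}
The third holds because $\Xi_1(x,z)=0$ unless $|\|z\|-1|\le\|g(x)\|$.

The coverage condition says that $\E\,\Xi(\mu+Z,Z)\ge0$. Multiply by $\psi(\mu_\perp)$, integrate over $\mu_\perp$, average over the component in $V$, and substitute $x=\mu+Z$. Fubini's theorem and dominated convergence give, for fixed $R$ and $N\to\infty$,
\[
\int\langle\Psi\rangle_N\,dy\ge-o(1),\qquad \Psi(x)=\E[\psi(y-Z_\perp)\Xi(x,Z)].
\]
We bound $\Psi$ in three regions, using \eqref{xi}.
\begin{itemize}
\item If $\|y\|\le R/2$, then $\Psi\le-\kappa(u+\bar g^2)+\P(\|Z\|>R/2)$.
\item If $R/2<\|y\|\le3R$, then $\Psi\le\E[\{\psi(y-Z_\perp)-\psi(y)\}\Xi_1(x,Z)]\le K\bar g/R$.
\item If $\|y\|>3R$, then $\Psi\le\E[\psi(y-Z_\perp)\mathbf 1\{\|Z\|>R\}]$. The integral of this bound is at most $KR^k\P(\|Z\|>R)$.
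\end{itemize}
Apply the Cauchy--Schwarz inequality in the middle region, let $N\to\infty$, and replace $R$ by $2R$. This yields
\[
I(R)\le KR^{k/2-1}\Big(\int_{R<\|y\|\le6R}G\,dy\Big)^{1/2}+Ke^{-R}.
\]
Since $I$ is non-decreasing and eventually positive, the last term can be absorbed. For all large $R$,
\begin{equation}\label{flux}
0<I(R)^2\le KR^{k-2}\int_{R<\|y\|\le6R}G\,dy.
\end{equation}

If $k\le2$, this implies $I(6R)\ge I(R)+\kappa I(R)^2$. Then $I(6^jR)$ tends to infinity and eventually grows doubly exponentially in $j$. This contradicts $I(R)\le KR^k$.

\emph{Step 2: regular maps with $3\le k\le6$.} We first check that $g\to0$ as $d\to\infty$. Otherwise there are points with $d(\mu_j)\to\infty$ and $g(\mu_j)\to a\ne0$. Regularity gives $g(\mu_j+z)\to a$ for each $z$. Since $r\le1$, we get $\limsup\Gamma(\mu_j)\le\P(\|Z+a\|\le1)<1-\alpha$, which is impossible. Theorem~\ref{thm:exp} therefore applies, and for some $D>0$,
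\begin{equation}\label{super}
u-Mu\ge\kappa\bar g^2\quad\text{on }\{d>D\}.
\end{equation}

Fix $y$ with $\|y\|>D$. If $d(v,y)\le D$, then $\|Q_{S'}v\|\le D+\|y\|$ for some $S'\ne S$. Since $Q_{S'}$ does not vanish on $V$, such $v$ occupy a fraction $o(1)$ of the ball of radius $N$ in $V$. We may thus average \eqref{super} over $v$. For every bounded, compactly supported $\chi\ge0$ that vanishes for $\|y\|\le D$, we obtain
\begin{equation}\label{weak}
\kappa\int\chi G\,dy\le\int U(y)\{\chi(y)-\E\chi(y+\omega_\perp)\}\,dy.
\end{equation}

Take $\chi=h\psi$, where $h(y)=\{1-(D/\|y\|)^{k-2}\}_+$ and $R\ge2D+4$. The function $h$ is subharmonic on $\R^k$, and the law of $\omega_\perp$ is rotation invariant. Hence the expression in braces in \eqref{weak} is non-positive for $\|y\|\le R-1$. By Taylor's formula it is $O(R^{-2})$ for $R-1<\|y\|\le2R+1$, and it vanishes for larger $\|y\|$. Since $U\ge0$,
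\[
J(R):=\int_{\|y\|\le R}hG\,dy\le KR^{-2}I(3R).
\]
Combine this with \eqref{flux} at $3R$, noting that $h\ge1/2$ for $\|y\|\ge R$:
\[
R^4J(R)^2\le KR^{k-2}\{J(18R)-J(R)\}.
\]
Because $k\le6$, we have $J(18R)\ge J(R)+\kappa J(R)^2$ for all large $R$. Also, \eqref{flux} shows that $J$ is eventually positive. As in Step 1, this contradicts $J(R)\le KR^k$.

\emph{Step 3: selection.} We now know that $G=0$ almost everywhere. When $s=0$, this says that $g=0$ almost everywhere. In general, $T(x)\in V$ implies $\|g(x)\|\ge\|y\|$. So for $\mu\in V$ and $0<\eta\le1$,
\[
\mathbb E_0\Pi(\supp\theta^*\subset S|Y)=\P(T(\mu+\sqrt2Z)\in V)\le\P(\sqrt2\|Z_\perp\|<\eta)+\eta^{-2}\E\,\bar g^2(\mu+\sqrt2Z).
\]
The average of the last expectation over $\{\mu\in V:\|\mu\|\le N\}$ tends to $\E\,G(\sqrt2Z_\perp)=0$. Almost every $\mu\in V$ corresponds to a vector with support exactly $S$. Letting $\eta\to0$ completes the proof.

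For Remark~\ref{rem:recal}, note that Steps 1 and 3, and the proof that $g\to0$, do not use the definition of $r$. Once $g\to0$, we have $r\to F^{-1}(1-\gamma)$ and $\Gamma\to1-\gamma$ as $d\to\infty$. The two requirements then force $\gamma=\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Put $w_S=1+\|Q_Sx\|^2$ and $m=(1+d^2)^{-1/2}=\max_Sw_S^{-1/2}$. The function $m$ changes by at most an absolute factor on any ball of radius four. We have $\|g_0\|\le K\epsilon m^3$ and $\|\nabla g_0\|\le K\epsilon m^4$. Using
\[
\Delta w_S^{-j}=-2j(k-2j-2)w_S^{-j-1}-4j(j+1)w_S^{-j-2},
\]
we find
\begin{equation}\label{divs}
\begin{split}
\dv g_0&=-\epsilon\sum_S\{(k-4)w_S^{-2}+4w_S^{-3}\},\\
\Delta\dv g_0&=\epsilon\sum_S\{4(k-4)(k-6)w_S^{-3}+48(k-6)w_S^{-4}+192w_S^{-5}\}.
\end{split}
\end{equation}
Since $k\ge7$, \eqref{avg} gives $\cD g_0\le-\kappa\epsilon m^4$ and $(M-I)\cD g_0\ge\kappa\epsilon m^6$. Compare $g_0$ with the zero field in Lemma~\ref{lem:comp}, taking $\delta=\eta=K\epsilon m(\mu)^3$. This gives
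\[
r_0\le1-\kappa\epsilon m^4+K\epsilon^2m^6,\qquad \Gamma_0\ge1-\alpha+(\kappa\epsilon-K\epsilon^2)m^6.
\]
For small $\epsilon$, condition \eqref{margin} holds with $\varphi(d)=\kappa\epsilon(1+d^2)^{-3}$, and Lemma~\ref{lem:lasso} applies.

For regularity, we must exclude cancellation in the sum \eqref{g0}. We use a theorem of Stewart (1989): if a matrix $Q$ has full column rank, then $\|(Q^\T WQ)^{-1}Q^\T W\|$ is bounded by a constant $K_Q$ over all positive diagonal matrices $W$. Form $Q$ by stacking the matrices $Q_S$. It has full column rank because $\bigcap_SV_S=\{0\}$. Let $W$ equal $w_S^{-2}I_p$ on the block $S$. Then $g_0(x)=-\epsilon Q^\T WQx$, and
\[
\epsilon\,d\,m^4\le\epsilon\|WQx\|=\|WQ(Q^\T WQ)^{-1}g_0(x)\|\le K_Q\|g_0(x)\|.
\]
Thus $\|\nabla g_0\|\le KK_Q\|g_0\|/d$. Since $g$ is bounded and equals $g_0$ on $\{d>D\}$, the map is $s$-regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
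Here $p\ge3$. For $\Omega>0$, consider the helical field
\[
H(x)=(\cos\Omega x_3,\ \sin\Omega x_3,\ 0,\dots,0)^\T.
\]
Curls and cross products below act on the first three coordinates and have all other components zero. We have $\dv H=0$ and $\curl H=-\Omega H$.

\emph{Constant amplitude.} Consider first the displacement $\tau H$ for small $\tau>0$. Given $Z_3$, the vectors $H(x+Z)$ and $H(x+Z)-H(x)$ are fixed and orthogonal to the third axis. Their squared lengths are $1$ and $2-2\cos\Omega Z_3$, whatever the value of $x$. Hence the radius $r_\tau$ and the coverage $\Gamma_\tau$ are constants.

Put $q(\rho,z)=c^2q_{p+1}(c^2(\rho^2-z^2))$, which is bounded and continuous. Conditioning on $Z_3$ and using \eqref{noncentral} with $j=p-1$ gives
\begin{align*}
1-\alpha&=F(r_\tau)-\tau^2\E[(2-2\cos\Omega Z_3)q(r_\tau,Z_3)]+O(\tau^4),\\
\Gamma_\tau&=F(r_\tau)-\tau^2\E\,q(r_\tau,Z_3)+O(\tau^4).
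\end{align*}
Therefore $r_\tau=1+O(\tau^2)$ and
\[
\Gamma_\tau=1-\alpha+\tau^2\E[(1-2\cos\Omega Z_3)q(1,Z_3)]+o(\tau^2).
\]
By the Riemann--Lebesgue lemma, we can fix $\Omega=\Omega(p,\alpha)$ so that this expectation is positive. For all small $\tau$,
\begin{equation}\label{helix}
r_\tau\le1+K\tau^2,\qquad \Gamma_\tau\ge1-\alpha+\kappa\tau^2.
\end{equation}

\emph{Decaying amplitude.} For large $\ell$, put
\[
w_S=\ell^2+\|Q_Sx\|^2,\qquad \beta=\Big(\sum_Sw_S^{-1}\Big)^{1/2},\qquad h=-\sum_S\frac{Q_Sx}{w_S}.
\]
Each summand of $h$ is a shrinkage of the form used by Brown (1966) and Joshi (1967). With constants independent of $\ell$, we have $\beta\le K/\ell\le1$ and
\[
\|h\|\le K\beta,\quad \|\nabla h\|+\|\nabla\beta\|\le K\beta^2,\quad \|\nabla^2\beta\|\le K\beta^3,\quad |\Delta\dv h|\le K\beta^4.
\]
In particular, $\beta$ changes by a bounded factor on balls of radius four. Since $k\ge3$,
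\[
\dv h=-\sum_S\{(k-2)w_S^{-1}+2\ell^2w_S^{-2}\}\le-\beta^2.
\]
The field $H_\beta=-\Omega^{-1}\curl(\beta H)=\beta H-\Omega^{-1}\nabla\beta\times H$ has zero divergence. For $\xi\ge1$ and $0<\epsilon\le1/\xi$, define
\[
g_0=\epsilon H_\beta+\xi\epsilon^2h.
\]

Fix $\mu$, and put $\tau=\epsilon\beta(\mu)$ and $e=g_0-\tau H$. The bounds above give
\[
|g_0|_\mu+|\tau H|_\mu\le K\tau,\qquad |e|_\mu\le K\tau(\ell^{-1}+\xi\epsilon).
\]
Since $\dv e=\xi\epsilon^2\dv h$, \eqref{avg} gives
\[
\cD e(\mu)\le-\kappa\xi\tau^2,\qquad |(M-I)\cD e(\mu)|\le K\xi\ell^{-2}\tau^2.
\]
For small $\epsilon$, Lemma~\ref{lem:comp} and \eqref{helix} now yield
\begin{align*}
r_0(\mu)&\le1+\tau^2(K-\kappa\xi),\\
\Gamma_0(\mu)&\ge1-\alpha+\tau^2\{\kappa-K(\xi\ell^{-2}+\ell^{-1}+\xi\epsilon)\}.
\end{align*}
The constants do not depend on $\mu$, $\xi$, $\ell$ or $\epsilon$. Choose $\xi$ large, then $\ell$ large and $\epsilon$ small. Since $\tau^2\ge\epsilon^2/(\ell^2+d(\mu)^2)$, condition \eqref{margin} holds with $\varphi(d)=\kappa\epsilon^2/(\ell^2+d^2)$. Lemma~\ref{lem:lasso} completes the proof.
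\end{proof}

Corollary~\ref{cor:iff} follows at once from Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\begin{proof}[Proof of Corollary~\ref{cor:asymp}]
Define the coordinates using $\sigma_0$, and let $\mu_n$ be the true parameter in them. By the Lindeberg--Feller theorem, $x-\mu_n$ converges weakly to $Z$. Also, $\varrho=\hat\sigma/\sigma_0\to1$ in probability. Since $\hat\theta=O_P(1)$ and $a_n=o(\sqrt n)$, the conjugate formulas show that the posterior mean is $\hat\theta+o_P(n^{-1/2})$ and that the posterior of $\sigma$ concentrates at $\sigma_0$. The posterior law of $A\theta$ is therefore within $o_P(1)$ of $\mathrm N_p(x,c^{-2}I_p)$ in total variation.

In these coordinates the displacement is $\hat g=\varrho\,g(\cdot/\varrho)$, and the credible radius is $\hat r=\varrho r$. Each summand of \eqref{g0} is a continuous function of $Q_Sx$ that vanishes at infinity. Hence, with $\zeta$ as in \eqref{zeta},
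\[
\|\hat g-g_0\|\le2\zeta\,\mathbf 1\{d\le2D\}+o_P(1)
\]
uniformly on $\R^p$. The total variation bound, Lemma~\ref{lem:comp}(c) and the comparison of events in Lemma~\ref{lem:local} give
\begin{equation}\label{rhat}
|\hat r-r_0(x)|\le4\zeta\,\mathbf 1\{d(x)\le2D+2\}+o_P(1).
\end{equation}

Put $\zeta_n=6\zeta\,\mathbf 1\{d(\mu_n)\le2D+4\}$, and fix a small $\eta>0$. Outside an event of vanishing probability, the ellipsoid covers whenever $z=x-\mu_n$ satisfies
\[
\|z+g_0(\mu_n+z)\|-r_0(\mu_n+z)\le-\zeta_n-\eta,
\]
since this inequality forces $\|z\|\le2$. Its left side is $2$-Lipschitz in $z$ for every $n$, by \eqref{rlip}. Weak convergence and Lemma~\ref{lem:comp}(c) thus bound the coverage below by $\Gamma_0(\mu_n)-K(\zeta_n+\eta)-o(1)$.

The function $\varphi$ in \eqref{margin} does not depend on $n$, and $\nu_n$ has a positive limit. Choose $\lambda_0$ so that $\zeta$ is a sufficiently small multiple of $\varphi(2D+4)$ for large $n$. Then the coverage is at least $1-\alpha+\varphi(d(\mu_n))/2-K\eta-o(1)$, and \eqref{rhat} gives $r\le1-\varphi(d(x))/2+o_P(1)$. Let $\eta\to0$. This proves the claims on coverage and radius, since in the sparse case $d(\mu_n)=0$ and $d(x)=O_P(1)$.

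For selection, take the preimage constructed in Lemma~\ref{lem:lasso} for the parameter $\mu_n/\varrho$, and dilate it by $\varrho$. The true model is selected on the resulting set. With probability tending to one, this set lies in $B(\mu_n,2)$ and its volume is bounded below. Its posterior probability is then bounded below, up to $o_P(1)$, on the event $\|x-\mu_n\|\le1$, whose probability tends to $1-\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
The map is $0$-regular and $g\to0$ at infinity. For large $\|x\|$,
\[
\dv g=-a(p-q)\|x\|^{-q},\qquad \Delta\dv g=aq(p-q)(p-q-2)\|x\|^{-q-2}.
\]
The first expansion in Theorem~\ref{thm:exp} gives $Mr(\mu)-r(\mu)=(M-I)\cD g(\mu)+o(R^{2-2q})$. Insert this in the second expansion and use \eqref{avg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
In this proof, constants depend only on $\alpha$. Stirling's formula shows that the $\chi_p$ density has a derivative bounded uniformly in $p\ge7$, and that it is bounded below on $[c-\kappa,c+\kappa]$. Also, $c^2\asymp p$. Therefore
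\[
|F''|\le Kp,\qquad |F(t)-F(1)|\ge\kappa|t-1|\quad(0\le t\le2).
\]
Let $E$ be a set as in Lemma~\ref{lem:star}, defined by $a$ and $\rho$, with radial function $t$. The Poincar\'e inequality on the sphere bounds the variance of an $L$-Lipschitz function of $\omega$ by $L^2/(p-1)$. So $\mathrm{Var}\,t\le K\delta^2/p$. Taylor's formula, and \eqref{tdiff} with the unit ball as the second set, give
\begin{equation}\label{dimfree}
\P(Z\in E)=F(\E t)+O(\delta^2),\qquad \E t=\E\{\rho(\omega)-\omega^\T a(\omega)\}+O(\delta^2).
\end{equation}

Fix $\mu$, and let $m=(1+\|\mu\|^2)^{-1/2}$. For an absolute constant $K_1\ge1$, we have $|g_0|_\mu\le\delta:=K_1\epsilon m^3$. The bounds \eqref{rlip} hold with absolute constants. Apply \eqref{dimfree} to the credible event at a point of $B(\mu,2)$. That event has probability $F(1)$, so $\E t=1+O(\delta^2)$. Hence $r_0=1+\cD g_0+O(\delta^2)$ on $B(\mu,2)$.

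Next apply \eqref{dimfree} to the coverage event with the reduced radius $r_0-3\delta^2$. For this event,
\[
\E t=1+(M-I)\cD g_0(\mu)+O(\delta^2).
\]
For $p\ge7$, the ratios $(p-4)/p$ and $(p-4)(p-6)/p^2$ are at least $3/49$. Thus \eqref{avg} and \eqref{divs} give $\cD g_0(\mu)\le-\kappa\epsilon m^4$ and $(M-I)\cD g_0(\mu)\ge\kappa\epsilon m^6$. We can therefore fix $\epsilon$, depending only on $\alpha$, so that for every $\mu$ the coverage with the reduced radius exceeds $1-\alpha$ and
\[
r_0(\mu)+2\delta^2\le1-\kappa\epsilon m^4.
\]

Since $c^2\asymp p$, the number $\zeta$ in \eqref{zeta} is at most $K\lambda_0/\sqrt{\nu_n}$. Choose $\lambda_0/\sqrt{\nu_n}$ small enough, depending only on $\alpha$ and $D$, that $\zeta\le\delta^2$ whenever $\|\mu\|\le D+3$. For such $\mu$, we have $r(\mu)\le r_0(\mu)+2\delta^2$, and the coverage event of \eqref{map} contains the event with the reduced radius. For all other $\mu$, Lemma~\ref{lem:local} gives $r(\mu)=r_0(\mu)$ and $\Gamma(\mu)=\Gamma_0(\mu)$. So the map is strictly cost-free. Finally, $r(x)\le1-\kappa\epsilon(1+D^2)^{-2}$ for $\|x\|\le D$, which gives the volume bound.
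\end{proof}

\section*{References}
\small

Beran, R. (1995). Stein confidence sets and the bootstrap. \emph{Statist. Sinica} 5, 109--127.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 22--42.

Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. \emph{Ann. Math. Statist.} 37, 1087--1136.

Casella, G. and Hwang, J. T. (1983). Empirical Bayes confidence sets for the mean of a multivariate normal distribution. \emph{J. Amer. Statist. Assoc.} 78, 688--698.

Casella, G. and Hwang, J. T. G. (2012). Shrinkage confidence procedures. \emph{Statist. Sci.} 27, 51--60.

Chakraborty, M. and Ghosal, S. (2021). Coverage of credible intervals in nonparametric monotone regression. \emph{Ann. Statist.} 49, 1011--1028.

Ewald, K. and Schneider, U. (2018). Uniformly valid confidence sets based on the Lasso. \emph{Electron. J. Stat.} 12, 1358--1387.

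George, E. I. (1986). Minimax multiple shrinkage estimation. \emph{Ann. Statist.} 14, 188--205.

Hwang, J. T. and Casella, G. (1984). Improved set estimators for a multivariate normal mean. \emph{Statist. Decisions}, Suppl. 1, 3--16.

Johnstone, I. (1988). On inadmissibility of some unbiased estimates of loss. In \emph{Statistical Decision Theory and Related Topics IV}, Vol. 1, 361--379. Springer.

Joshi, V. M. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. \emph{Ann. Math. Statist.} 38, 1868--1875.

Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. \emph{Ann. Math. Statist.} 40, 1042--1067.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. \emph{Ann. Statist.} 28, 1356--1378.

Lin, L. and Dunson, D. B. (2014). Bayesian monotone regression using Gaussian process projection. \emph{Biometrika} 101, 303--317.

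Mitidieri, E. and Pohozaev, S. I. (2001). A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. \emph{Proc. Steklov Inst. Math.} 234.

Pal, S. and Ghosal, S. (2024a). Coverage of credible sets for regression under variable selection. arXiv:2406.13938.

Pal, S. and Ghosal, S. (2024b). Bayesian high-dimensional linear regression with sparse projection-posterior. arXiv:2410.16577.

Pal, S. and Ghosal, S. (to appear). Bayesian high-dimensional grouped-regression using sparse projection-posterior. \emph{Statist. Sinica}, doi:10.5705/ss.202025.0071.

P\"otscher, B. M. (2009). Confidence sets based on sparse estimators are necessarily large. \emph{Sankhy\=a A} 71, 1--18.

P\"otscher, B. M. and Schneider, U. (2010). Confidence sets based on penalized maximum likelihood estimators in Gaussian regression. \emph{Electron. J. Stat.} 4, 334--360.

Samworth, R. (2005). Small confidence sets for the mean of a spherically symmetric distribution. \emph{J. R. Stat. Soc. Ser. B} 67, 343--361.

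Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.} 112, 189--193.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. Ser. B} 58, 267--288.

Wang, K. and Ghosal, S. (2023). Coverage of credible intervals in Bayesian multivariate isotonic regression. \emph{Ann. Statist.} 51, 1376--1400.

Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. \emph{Ann. Statist.} 33, 101--125.

\end{document}
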